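# Advertising in a Stream of Known Value

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the stream advertising model of Ieong, Mahdian and Vassilvitskii, each ad has one reward and a set of valid positions in a feed, and the user quits with probability $q$ after every item or ad. No online algorithm has a constant competitive ratio in this model. We ask how much of that difficulty remains if the publisher is told the value of the optimal placement and nothing else.

We show that the externality between ads then costs nothing: the optimal ratios of ordinary online matching are attainable for every $q$. The best deterministic ratio is exactly $1+(1-q)^2$. A randomized algorithm achieves $e/(e-1)$ against an oblivious adversary, and no smaller constant works for all $q$. The previous guarantee for an online algorithm with one instance-dependent parameter was 8. Our main tool is an optional stopping theorem for the Ranking algorithm. If the optimal value is known only within a factor $\rho$, we show that the best randomized ratio lies between $\ln\rho+1$ and $\ln\rho+3.6$.

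**Keywords:** Newsfeed Advertising; Online Matching; Optional Stopping

## 1. INTRODUCTION

A feed is assembled while the user scrolls, so the publisher must decide whether to show an ad before it knows what comes next. The decision can go wrong in two ways. The ad may be the only good fit for some later position, as in any online matching problem. Showing it also makes the user less likely to reach every later ad.

Ieong, Mahdian and Vassilvitskii [11], who introduced this model, proved that the second effect rules out a constant competitive ratio. They also showed that every instance has a reserve price $R$ at which a greedy algorithm is an 8-approximation, and they proposed estimating $R$ from past traffic. A single number thus separates an unbounded ratio from a constant one.

Their number is defined through the behavior of one particular algorithm. The most natural number to forecast is the value of the stream itself. *How well can a publisher place ads online if it knows what the stream is worth, but not where that worth lies?*

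The value is of no help with the matching difficulty, since the classical hard instances for online matching all have a perfect matching. Ratios of 2 (deterministic) and $e/(e-1)$ (randomized) are therefore the best one can hope for uniformly in $q$. One might expect the externality to cost a further factor, and with a fixed reserve it does. We show that this loss can be avoided entirely.

### 1.1 Our Contributions

We work in the basic model of [11], with one reward per ad and a common quitting probability $q\in(0,1)$. The algorithm receives a forecast $F$ that is at most the optimal value $OPT$.

We first give a deterministic online algorithm that earns at least $F/(1+(1-q)^2)$. This is optimal for every $q$, even when $F=OPT$ (Theorem 1). The algorithm is greedy with a moving reserve. If $F$ does not depend on the bids, it yields a truthful mechanism, with payments computed once the stream is known (Theorem 4).

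Our main result is a randomized online algorithm that earns at least $(1-1/e)F$ in expectation, for every $q$ (Theorem 3). The constant is optimal as $q\to0$ (Proposition 1). The obstacle is that the time at which the user leaves depends on the algorithm's own random choices. We overcome it by proving that the guarantee of vertex-weighted Ranking holds at every stopping time that depends only on the filled positions and comes no later when more positions are filled (Theorem 2).

Finally, we examine the limits of forecasts. If the user's patience has an arbitrary distribution, even an exact forecast gives no constant ratio (Proposition 2). In the basic model, knowing that $OPT\in[1,\rho]$ gives an optimal ratio of $\ln\rho+\Theta(1)$ (Theorem 6). Knowing only a finitely supported distribution of $OPT$ is worth, in the worst case, the monopoly revenue of that distribution, up to a factor $1-1/e$ (Theorem 5).

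## 2. RELATED WORK

Stream advertising [11] adds placement constraints to the cascade model of sponsored search [1, 13]. Besides the online results above, [11] gives an offline approximation scheme and a truthful offline 4-approximation. Zhang, Sarpe and Gionis [17] give fast 2-approximations that allow position-dependent rewards. Their algorithms scan the feed backwards and so are offline. Both papers weigh an ad against $q$ times the value that follows it, and our Lemma 1 is a variant of that accounting. We know of no improvement on the online guarantee of 8.

Without externalities, the problem is vertex-weighted online matching. The ratio $e/(e-1)$ is due to Karp, Vazirani and Vazirani [12] in the unweighted case and to Aggarwal *et al.* [2] with weights. We use the perturbed scores of [2] and the critical-rank argument of Devanur, Jain and Kleinberg [7], read in terms of prices as in [9]. Position-specific reserves resemble the outside option studied by Dvořák and Henzinger [8]. What we add is a guarantee against the optimum of a prefix whose length depends on the ranks. Mihail and Tröbst [15] strengthen the guarantee of Ranking in another direction, by proving concentration. In matching with stochastic rewards or patience [6, 14], a random event removes a single vertex, whereas here it ends the whole process.

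Assuming a known optimum is standard in semi-online scheduling [4]. Setting a threshold from the unearned part of a guessed optimum is the idea behind Sieve-Streaming [5], and our deterministic algorithm is in that spirit. Section 7 adapts the rising-price instances of one-way trading [10] and the exponential thresholds of online knapsack [18].

## 3. PROBLEM FORMULATION

There are ads $a_1,\dots,a_n$ and positions $1,\dots,m$. Ad $a_i$ has a reward $r_i>0$ and a set $S_i$ of valid positions. A *placement* $M$ is a set of pairs $(i,j)$ with $j\in S_i$ that uses each ad and each position at most once. Throughout,
$$\beta=1-q,\qquad \gamma=1-1/e,\qquad w_{ij}=r_i\beta^j .$$
We call $w_{ij}$ the *weight* of the pair. If $z_j$ is the number of positions before $j$ that $M$ fills, the value of $M$ is
$$U(M)=\sum_{(i,j)\in M}w_{ij}\,\beta^{z_j},$$
and $OPT=\max_M U(M)$.

An online algorithm knows $q$ and a forecast $F>0$. At position $j$ it learns which ads are valid there, with their rewards, and irrevocably shows one unused valid ad or none. The instance is fixed before the algorithm tosses its coins. The algorithm is *$c$-competitive* if its expected value is always at least $OPT/c$. Ties between ads are broken by index.

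Our algorithms do not need to know $m$. Their guarantees extend to infinite streams with finitely many ads, because there the optimum is attained on a finite prefix.

An ad is *private* if it has only one valid position. By choosing its reward, we can give a private ad any positive weight.

## 4. WARM UP: TWO EXAMPLES

Two simple cases suggest how a forecast should be used.

### 4.1 Private Ads

Suppose all ads are private, and let $w_j$ be the largest weight at position $j$ (zero if there is none). The optimal value $V_j$ obtainable from positions $j,\dots,m$ satisfies
$$V_j=\max\{V_{j+1},\;w_j+\beta V_{j+1}\}.$$
This is the bottom-up algorithm of [11]. The right side is strictly increasing in $V_{j+1}$, so the recursion can be inverted:
$$V_{j+1}=\min\{V_j,\;(V_j-w_j)/\beta\}.$$
Given $V_1=OPT$, we can run it forwards and show an ad exactly when $w_j\ge qV_j$. This finds an optimal placement online. The reserve $qV_j$ falls as value is collected.

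### 4.2 A Fixed Reserve

The algorithm $\mathrm{GREEDY}_R$ of [11] shows the heaviest unused valid ad whenever its weight is at least $R$. Consider the following stream. The first $N$ positions have private ads of weight $q$. Two ads of weight 1 are valid at position $N+1$, and the one preferred by the tie-breaking rule is also valid at $N+2$. Then come $N$ more positions with private ads of weight $q$.

If $R\le q$, the algorithm earns at most $1+\beta^N$. If $R>q$, it earns at most 1. Skipping the first $N$ positions and filling all the others earns $1+\beta^2+\beta^2(1-\beta^N)$. So even with $R$ chosen in hindsight, the ratio of $\mathrm{GREEDY}_R$ is at least $1+2\beta^2$, which tends to 3 as $q\to0$.

## 5. ALGORITHMS

We start with a deterministic algorithm that extends Section 4.1. We then prove the stopping theorem and use it to analyze a randomized algorithm.

### 5.1 An optimal deterministic algorithm

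When we show an ad of weight $w$, the optimum may benefit twice: from another ad at this position, and from our ad at a later position. The second gain is discounted by at least one content item and one ad. We therefore deduct $(1+\beta^2)w$ from the forecast.

> **Algorithm 1 ($\mathrm{PACE}_F$).** Set $T\leftarrow F$. At each position $j$:
> 1. Let $a_i$ be the unused valid ad of largest weight. If there is none, skip $j$.
> 2. If $w_{ij}\ge qT$, show $a_i$ and set $T\leftarrow\big(T-(1+\beta^2)w_{ij}\big)/\beta$.

**Theorem 1.** *If $F\le OPT$, then $\mathrm{PACE}_F$ earns at least $F/(1+\beta^2)$. No deterministic online algorithm is better than $(1+\beta^2)$-competitive, even when $F=OPT$.*

*Proof.* Let $M$ be the output, $T_j$ the value of $T$ just before position $j$, and $T_{m+1}$ its final value. By induction on the ads shown,
$$F=(1+\beta^2)\,U(M)+\beta^{|M|}T_{m+1}.$$
It suffices to prove $T_{m+1}\le0$. Suppose not. A non-positive $T$ stays non-positive, so $T_j>0$ for all $j$.

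Fix an optimal placement $M^*$, and let $V_j$ be the value of the placement formed by its pairs at positions $j,\dots,m$. Let $B_j$ be the total weight of the pairs $(i,k)\in M^*$ such that $k\ge j$ and the algorithm showed $a_i$ before $j$. We prove by backward induction that
$$V_j<T_j+B_j. \tag{1}$$
For $j=m+1$ this is our assumption.

At position $j$, let $w$ be the largest weight of an unused valid ad, or 0 if there is none. Put $X=(T_j-w)/\beta$ if the algorithm shows an ad, and $X=T_j$ otherwise. In both cases, the test in step 2 gives
$$X\le T_j\qquad\text{and}\qquad w+\beta X\le T_j .$$
Let $b$ be the weight of the pair of $M^*$ at $j$ if that pair is counted in $B_j$, and let $b=0$ otherwise. We claim that
$$T_{j+1}+B_{j+1}\le X+(B_j-b).$$
If the algorithm skips $j$, this is an equality. If it shows an ad, then $T_{j+1}=X-\beta w$, and that ad has weight at most $\beta w$ at any later position, so $B_{j+1}\le B_j-b+\beta w$. This proves the claim.

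By induction, $V_{j+1}<X+(B_j-b)$. If $M^*$ leaves $j$ empty, then $V_j=V_{j+1}$ and (1) follows. Otherwise its pair at $j$ has weight at most $w+b$, and since $B_j-b\ge 0$,
$$V_j\le w+b+\beta V_{j+1}<(w+\beta X)+b+\beta(B_j-b)\le T_j+B_j .$$
This proves (1). At $j=1$ it says $OPT<F$, a contradiction.

For the lower bound, take two ads of reward 1, both valid at position 1. Make exactly one of them valid at position 2, choosing the one the algorithm showed if it showed any. The algorithm earns at most $\beta$, and $OPT=\beta+\beta^3$ in every case. ∎

### 5.2 Optional stopping for Ranking

We now set the externality aside and study the algorithm of [2] with reserves. Fix numbers $\theta_1,\dots,\theta_m\ge0$.

> **$\mathrm{RANK}(\theta)$.** Each ad $a_i$ draws an independent uniform rank $y_i\in[0,1]$. Its *score* at $j\in S_i$ is $(1-e^{y_i-1})w_{ij}$. At position $j$, show the unused valid ad of highest score if that score is strictly greater than $\theta_j$.

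**Definition 1.** *A* monotone stopping rule *assigns a position $\tau(P)\in\{1,\dots,m\}$ to every set $P$ of positions, so that*

*(i) if $P\subseteq P'$, then $\tau(P')\le\tau(P)$; and*

*(ii) for each $k$, whether $\tau(P)\ge k$ depends only on $P\cap\{1,\dots,k-1\}$.*

We apply such a rule to the set of filled positions. An example is to stop at the tenth ad shown, or at $m$ if fewer are shown.

**Theorem 2.** *Let $M$ be the output of $\mathrm{RANK}(\theta)$, and let $\tau$ be a fixed monotone stopping rule applied to the positions that $M$ fills. Then*
$$\mathbb E\Big[\sum_{(i,j)\in M,\ j\le\tau}(w_{ij}-\theta_j)\Big]\ \ge\ \mathbb E\Big[\max_{M'}\sum_{(i,j)\in M',\ j\le\tau}(\gamma w_{ij}-\theta_j)\Big],$$
*where $M'$ ranges over all placements.*

The maximum is inside the expectation, so the competing placement depends on the ranks. The dual solution of [7] is feasible only in expectation and does not bound such a maximum. We construct one that is feasible for every outcome of the ranks, and pay for it in expectation.

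*Proof.* Let $u_j$ be the maximum of $\theta_j$ and the scores of the unused valid ads when position $j$ arrives. Thus $u_j$ is the winning score if $j$ is filled, and $u_j=\theta_j$ otherwise. Define $u_j^{-i}$ and $\tau^{-i}$ in the same way for the run in which $a_i$ is deleted and the other ranks and the reserves are unchanged. Neither depends on $y_i$. We use two facts about these runs.

(a) The two runs make the same decisions until the full run shows $a_i$. This is immediate from the selection rule.

(b) At all times, every ad unused in the run without $a_i$ is also unused in the full run. To see this, assume it holds before position $j$, and suppose the full run shows an ad that is unused in the other run. That ad beats the reserve and is the best of a larger set of candidates, so the other run shows it too.

By (b), $u_j\ge u_j^{-i}$ for all $j$. In particular, every position filled without $a_i$ is filled in the full run. Condition (i) then gives $\tau\le\tau^{-i}$.

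Define
$$\alpha_i=\max\Big(\{0\}\cup\{\gamma w_{ij}-u_j^{-i}:\ j\in S_i,\ j\le\tau^{-i}\}\Big).$$
For $j\in S_i$ with $j\le\tau$, we have $j\le\tau^{-i}$, and hence
$$\gamma w_{ij}-\theta_j\le\alpha_i+(u_j-\theta_j).$$
Both terms on the right are non-negative. So for every outcome of the ranks, the maximum in the theorem is at most
$$\sum_i\alpha_i+\sum_{j\le\tau}(u_j-\theta_j).$$

Next, let $p_i=e^{y_i-1}w_{ik}$ if $a_i$ is shown at a position $k\le\tau$, and let $p_i=0$ otherwise. The weight of such a pair is $p_i+u_k$, so the sum on the left side of the theorem equals
$$\sum_ip_i+\sum_{j\le\tau}(u_j-\theta_j).$$
It remains to prove $\mathbb E[p_i]\ge\mathbb E[\alpha_i]$.

Fix all ranks except $y_i$. This fixes $\alpha_i$, which we may assume is positive. Let $j\le\tau^{-i}$ be a position attaining it. Since $0\le u_j^{-i}<\gamma w_{ij}$, there is a $y^*\in(0,1]$ with
$$(1-e^{y^*-1})w_{ij}=u_j^{-i}.$$
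Suppose $y_i<y^*$. If $a_i$ is still unused at $j$, then by (a) it wins that position. So $a_i$ is shown at some $k\le j$. The two runs agree before $k$, and $\tau^{-i}\ge k$, so condition (ii) gives $\tau\ge k$. Therefore $p_i=e^{y_i-1}w_{ik}\ge e^{y_i-1}w_{ij}$, and
$$\mathbb E_{y_i}[p_i]\ge\int_0^{y^*}e^{y-1}w_{ij}\,dy=(e^{y^*-1}-e^{-1})w_{ij}=\gamma w_{ij}-u_j^{-i}=\alpha_i .\qquad∎$$

### 5.3 An $e/(e-1)$-competitive algorithm

To use Theorem 2, we express the externality as a stopping rule. Let $L$ contain each position independently with probability $q$. We think of $L$ as the positions at which an ad would make the user leave. For a placement $M$, let $\tau_L$ be the first position of $L$ that $M$ fills, or $m$ if there is none. For each fixed $L$, this is a monotone stopping rule.

**Lemma 1.** *For every placement $M$ and all real numbers $W_1,\dots,W_m$,*
$$U(M)=\mathbb E_L\Big[\sum_{(i,j)\in M,\ j\le\tau_L}(w_{ij}-qW_j)+W_{\tau_L}\Big]-\beta^{|M|}W_m .$$

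*Proof.* We have $\Pr[\tau_L\ge j]=\beta^{z_j}$, so the sum has expectation $U(M)-\sum_{(i,j)\in M}q\beta^{z_j}W_j$. A filled position $j$ is the first filled position in $L$ with probability $q\beta^{z_j}$, and there is no such position with probability $\beta^{|M|}$. Hence $\mathbb E[W_{\tau_L}]=\sum_{(i,j)\in M}q\beta^{z_j}W_j+\beta^{|M|}W_m$. ∎

We choose $W_t$ to be the part of the forecast that the first $t$ positions cannot account for. Given $W_1,\dots,W_t$, write
$$G_t(M)=\sum_{(i,j)\in M,\ j\le t}(w_{ij}-qW_j),\qquad \Gamma_t=\max_MG_t(M),$$
with $G_0=\Gamma_0=0$. When position $t$ arrives, let $H_t$ be the maximum of $G_{t-1}(M)+w_{it}$ over all ads $a_i$ and placements $M$ containing $(i,t)$. Set $H_t=-\infty$ if no ad is valid at $t$. Computing $H_t$ is one maximum weight matching problem on the positions seen so far.

Whatever value we give to $W_t$, we will have $\Gamma_t=\max\{\Gamma_{t-1},\,H_t-qW_t\}$, and so
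$$\Gamma_t+W_t=\max\{\Gamma_{t-1}+W_t,\ H_t+\beta W_t\}.$$
This is continuous and strictly increasing in $W_t$. We take the least non-negative $W_t$ that makes it at least $F$, namely
$$W_t=\max\Big\{0,\ \min\big\{F-\Gamma_{t-1},\ (F-H_t)/\beta\big\}\Big\}. \tag{2}$$
Thus
$$\Gamma_t+W_t\ge F,\quad\text{with equality whenever }W_t>0. \tag{3}$$

**Lemma 2.** *If $F\le OPT$, then $W_m=0$.*

*Proof.* Suppose $W_m>0$. Then $\Gamma_t\le\Gamma_m<F$ for all $t$. By (3), every $W_t$ is positive, and so $\Gamma_t+W_t=F$ for all $t$. For any placement $M$, Lemma 1 now gives
$$U(M)\le\mathbb E_L[\Gamma_{\tau_L}+W_{\tau_L}]-\beta^{|M|}W_m<F .$$
Hence $OPT<F$. ∎

> **Algorithm 2 ($\mathrm{RPACE}_F$).** At each position $j$, compute $W_j$ by (2), and take the step of RANK with reserve $\theta_j=\gamma qW_j$.

Unlike the reserves of $\mathrm{PACE}_F$, these depend only on the input and not on which ads were shown. In particular they do not depend on the ranks, so Theorem 2 applies.

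**Theorem 3.** *For every $q\in(0,1)$, if $F\le OPT$, then $\mathrm{RPACE}_F$ earns at least $(1-1/e)F$ in expectation.*

*Proof.* Let $M$ be the output, and draw $L$ independently of the ranks $y$. Apply Lemma 1 with the numbers $\gamma W_1,\dots,\gamma W_m$. Since $W_m=0$ by Lemma 2,
$$\mathbb E_y[U(M)]=\mathbb E_L\,\mathbb E_y\Big[\sum_{(i,j)\in M,\ j\le\tau_L}(w_{ij}-\theta_j)+\gamma W_{\tau_L}\Big].$$
Apply Theorem 2 for each fixed $L$. Because $\gamma w_{ij}-\theta_j=\gamma(w_{ij}-qW_j)$, the maximum in that theorem is $\gamma\Gamma_{\tau_L}$. By (3),
$$\mathbb E_y[U(M)]\ge\gamma\,\mathbb E_L\,\mathbb E_y\big[\Gamma_{\tau_L}+W_{\tau_L}\big]\ge\gamma F.\qquad∎$$

The triangular instance of [12] shows that the constant cannot be improved.

**Proposition 1.** *As $q\to0$, every randomized online algorithm has competitive ratio at least $e/(e-1)-O(\sqrt q)$, even when $F=OPT$.*

*Proof.* Take $n\ge2$ ads of reward 1 and number them in a hidden, uniformly random order. The ad numbered $i$ is valid at positions $1,\dots,i$. For every order, $OPT=\sum_{l=1}^n\beta^{2l-1}\ge n-qn^2$.

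By symmetry, the ad numbered $i$ is shown at position $j\le i$ with probability at most $1/(n-j+1)$. Let $k=\lfloor(n+1)/e\rfloor-1$. The expected number of ads shown is at most
$$k+\sum_{i=1}^{n-k}\sum_{j=1}^{i}\frac1{n-j+1}=n-k\sum_{l=k+1}^n\frac1l\le n-k\le\gamma n+2 .$$
Each ad shown is worth at most 1. Now take $n=\lceil q^{-1/2}\rceil$. ∎

**Generalizations.** Sections 5.2 and 5.3 use only one property of the weights: for each ad, $w_{ij}$ is non-increasing over $j\in S_i$. Theorem 3 holds for all such weights. It also holds if an ad at position $j$ ends the session with a probability $q_j\in(0,1)$ revealed at $j$. For this, put $j$ in $L$ with probability $q_j$, replace $qW_j$ by $q_jW_j$, and replace $\beta$ by $1-q_t$ in (2).

In contrast, we cannot replace the geometric patience of the user by an arbitrary distribution.

**Proposition 2.** *For every $c$, there is a non-increasing function $D$ with the following property. If a placement is worth $\sum_{(i,j)\in M}r_iD(j+z_j)$, then no randomized online algorithm is $c$-competitive, even if it knows $D$ and $OPT$.*

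*Proof.* Fix an integer $h\ge2$. Choose $k$ with $(h+1)(1-2^{1-h})^k\le1$, and set
$$\epsilon=\frac1{2hk},\qquad N_t=\epsilon^{-(k+1-t)},\qquad J_1=0,\qquad J_{t+1}=J_t+2hN_t .$$
For $t\le k$, let $D=\epsilon^{t-1}$ on $(J_t,J_{t+1}]$. Let $D=\epsilon^k$ on $(J_{k+1},2J_{k+1}+1]$, and $D=0$ afterwards.

*Phase* $t\le k$ consists of the $hN_t$ positions following $J_t$, divided into $h$ blocks of length $N_t$. Draw independent $X_1,\dots,X_k\in\{1,\dots,h\}$ with $\Pr[X_t\ge b]=2^{1-b}$ for $b\le h$. Each position in the first $X_t$ blocks of phase $t$ has a private ad of reward $1/(\epsilon^{t-1}N_t)$. Such an ad is worth at most $1/N_t$, and showing phase $t$ alone earns exactly $X_t$.

Say that a placement *commits* the first time it has shown $2hN_{t+1}$ ads within a single phase $t$. Up to and including that moment, or throughout if it never commits, it earns at most $2h\epsilon$ per phase. In each later phase $s$, every ad has $j+z_j>J_s+2hN_s=J_{s+1}$, so that phase earns at most $h\epsilon$. These amounts total at most $2hk\epsilon=1$.

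The only other earnings come from the rest of the phase in which the placement commits. If it commits in block $b$ of phase $t$, they are at most $X_t-b+1\le h$. At that moment an online algorithm knows nothing about $X_t$ except that $X_t\ge b$, so for such an algorithm these earnings have expectation at most 2.

Hence the optimum $O$ of the $k$ phases satisfies $\max_tX_t\le O\le h+1$, while an online algorithm earns at most 3 from them in expectation. Finally, add a private ad at position $J_{k+1}+1$ worth $h+1-O$, omitting it if this is zero. Its worth does not depend on earlier decisions, so $OPT=h+1$ always. Its expected worth is at most $1+(h+1)(1-2^{1-h})^k\le2$. The competitive ratio is therefore at least $(h+1)/5$. ∎

## 6. MECHANISM DESIGN

As in [11], suppose the sets $S_i$ are public, the rewards are private, and advertisers have quasi-linear utilities. Fix the other bids, and let $\delta_i(b)$ be the probability that the user sees $a_i$ when it bids $b$. If $\delta_i$ is always non-decreasing, then charging $b\,\delta_i(b)-\int_0^b\delta_i(x)\,dx$ makes truthful bidding a dominant strategy [3, 16].

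**Theorem 4.** *If $F$ is chosen independently of the bids, then $\mathrm{PACE}_F$ with these payments is truthful. Its welfare is at least $F/(1+\beta^2)$ whenever $F\le OPT$.*

*Proof.* Until it shows $a_i$, the algorithm behaves exactly as in the run with $a_i$ deleted. Indeed, if $a_i$ is the heaviest candidate but misses the reserve, then so do all the others.

Given the state of that run at a position $j\in S_i$, the bids with which $a_i$ would win $j$ form an upward closed set. The ad is placed at the first position whose set contains its bid. Raising the bid can only move this position earlier, which cannot increase $j+z_j$. So $\delta_i$ is non-decreasing. The welfare bound is Theorem 1. ∎

The proof shows that one run without $a_i$ determines the step function $\delta_i$, and hence the payment. That run may involve positions after the one that $a_i$ won. The allocation is therefore online, but payments are settled afterwards.

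## 7. INEXACT FORECASTS

Past traffic is more likely to supply a distribution or a range for $OPT$ than its exact value. Our lower bounds for both cases come from one family of instances.

**Lemma 3.** *Let $0<v_1<\dots<v_k$ and $\epsilon>0$. There are instances $I_1,\dots,I_k$, each a prefix of the next, with $OPT(I_l)=v_l$ and the following property. For every online algorithm given the same advance information on all of them, there are $x_1,\dots,x_k\ge0$ with $\sum_sx_s\le1+\epsilon$ such that its expected value on $I_l$ is $\sum_{s\le l}x_sv_s$.*

*Proof.* Choose $N$ so large that $\kappa=1/(1-\beta^N)$ is at most $1+\epsilon$ and at most every ratio $v_{s+1}/v_s$. Block $s$ has $N$ positions, each with a private ad of weight $q\kappa v_s$. The instance $I_l$ consists of blocks $1,\dots,l$.

The best placement within block $l$ fills it and earns $v_l$. Every earlier ad has weight at most $qv_l$, and putting such an ad in front of a placement worth at most $v_l$ gives at most $qv_l+\beta v_l=v_l$. So $OPT(I_l)=v_l$.

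Let $x_s$ be the expectation of $\kappa\sum_jq\beta^{z_j}$, summed over the positions of block $s$ that the algorithm fills. This is the same on all $I_l$ with $l\ge s$, and $\sum_sx_s\le\kappa\sum_{z\ge0}q\beta^z=\kappa$. ∎

For a distribution $\mathcal D$ with finite support in $(0,\infty)$, let $\mathrm{Rev}(\mathcal D)=\max_F F\cdot\Pr_{v\sim\mathcal D}[v\ge F]$ be its monopoly revenue.

**Theorem 5.** *Given only $\mathcal D$, an online algorithm can earn $(1-1/e)\,\mathrm{Rev}(\mathcal D)$ in expectation on every random instance whose optimal value has distribution $\mathcal D$. For every $\epsilon>0$, there is such a random instance on which no online algorithm earns more than $(1+\epsilon)\,\mathrm{Rev}(\mathcal D)$.*

*Proof.* For the first claim, run $\mathrm{RPACE}_F$ with the maximizing $F$. For the second, apply Lemma 3 to the support of $\mathcal D$, and draw $I_l$ with the probability of $v_l$. The algorithm earns $\sum_sx_sv_s\Pr[v\ge v_s]\le(1+\epsilon)\,\mathrm{Rev}(\mathcal D)$. ∎

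Now suppose that, after scaling, we know only that $1\le OPT\le\rho$. Drawing $F$ with $\Pr[F\le x]=(1+\ln x)/(1+\ln\rho)$ for $x\in[1,\rho]$ and applying Theorem 3 gives the ratio $\frac e{e-1}(1+\ln\rho)$. In fact, the cost of matching can be made additive.

**Theorem 6.** *For every $q\in(0,1)$ and $\rho\ge1$, the best randomized competitive ratio on instances with $1\le OPT\le\rho$ lies between $\ln\rho+1$ and $\ln\rho+2+\frac e{e-1}$.*

*Proof.* For the lower bound we may assume $\rho>1$. Let $v_l=\rho^{(l-1)/(k-1)}$ for $l=1,\dots,k$, and define $\mathcal D$ by $\Pr[v\ge v_l]=1/v_l$. Then $\mathrm{Rev}(\mathcal D)=1$, while
$$\mathbb E[v]=1+(k-1)\big(1-\rho^{-1/(k-1)}\big)\to1+\ln\rho\quad\text{as }k\to\infty .$$
The bound follows from Theorem 5.

For the upper bound, let $Z=2+\ln\rho$. We first give a procedure that earns at least $(OPT-1)/Z$. It keeps a level $\lambda$, initially 1, and stops if $\lambda=\rho$. At each position it finds the heaviest *unmarked* valid ad, if any, of weight $w$. If $w>q\lambda$, it marks this ad and computes
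$$\lambda'=\min\{e^{2q}\lambda,\ w/q,\ \rho\},\qquad x=\frac1q\ln\frac{\lambda'}\lambda\le2 .$$
It then shows the ad with probability $x/(Z-\ln\lambda)\le1$, using a fresh coin, and sets $\lambda\leftarrow\lambda'$.

The marks and levels do not depend on the coins. Each marking multiplies the expectation of $\beta^{z}$, where $z$ is the number of ads shown so far, by
$$1-\frac{qx}{Z-\ln\lambda}=\frac{Z-\ln\lambda'}{Z-\ln\lambda}.$$
At level $\lambda$ this expectation is therefore $(Z-\ln\lambda)/Z$. So the procedure earns $\frac1Z\sum xw$ in expectation, where the sum is over markings.

For each marking, put $\sigma=w-q\lambda'\ge0$. Since $\lambda'-\lambda\le\lambda'\ln(\lambda'/\lambda)=qx\lambda'$, we have
$$xw\ge(\lambda'-\lambda)+x\sigma .$$
Let $\Lambda$ be the final level. If $\Lambda=\rho$, then $\sum xw\ge\rho-1\ge OPT-1$.

Otherwise, every marking has $x=2$ or $\sigma=0$, so $\sum xw\ge\Lambda-1+2\sum\sigma$. Credit each $\sigma$ to both the ad and the position of its marking. Every weight $w_{ij}$ is then at most $q\Lambda$ plus the credits of $a_i$ and $j$. If $a_i$ was marked before $j$, this holds because its weight has not increased since. If not, it holds by the choice made at $j$. Summing over an optimal placement and using $\sum_{z\ge0}q\beta^z=1$ gives $OPT\le\Lambda+2\sum\sigma$. Again $\sum xw\ge OPT-1$.

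Finally, let $C=Z+1/\gamma$. Run this procedure with probability $Z/C$, and otherwise run $\mathrm{RPACE}_1$, which earns at least $\gamma$. The expected value is at least $(OPT-1)/C+1/C=OPT/C$. ∎

Letting $\rho\to\infty$ shows that without a forecast, randomization does not give a constant ratio either.

## 8. CONCLUSION

In the basic stream advertising model, the failure of online algorithms is due entirely to not knowing the value of the stream. Given that value, a falling reserve recovers the guarantees of online matching without externalities, for every quitting probability.

Several questions remain. We determined the best deterministic ratio for each $q$, but the best randomized ratio only in the worst case over $q$. For $q\ge0.24$, the guarantee of Theorem 1 is already better than $e/(e-1)$. The reserves of our randomized algorithm depend on all the bids, and we do not know whether a truthful mechanism can match its guarantee. We also do not know whether $e/(e-1)$ is attainable when the quitting probability depends on the ad. In that case, adding an ad can postpone the user's departure, and Theorem 2 no longer applies.
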